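# LIMITS OF THE EFFICIENCY CONDITION IN FILTER METHODS FOR NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ribeiro, Karas and Gonzaga proved that their general filter algorithm has a stationary accumulation point when its steps are efficient. They also proved that, near a feasible non-stationary point, an SQP step reduces the objective by a multiple of $\sqrt H$, where $H$ is the filter slack. We study how far both results can be improved. For problems whose feasible set has empty interior, we characterize the possible accumulation sets that contain no local maximizer. The answer is the same for every efficiency rate that vanishes with the slack. We then find the best rate that a deterministic step, computed from the current point and the filter, can guarantee with $q$ extra evaluations of $m$ twice continuously differentiable equality constraints. Under the Mangasarian–Fromovitz condition and a known bound on second derivatives, it is $H^{1/p_q}$, where $p_q=p_{q-1}+p_{q-m-1}$ and $p_j=1$ for $j<0$. For bounded steps and $q\le 2m$, this rate is optimal even for polynomial constraints.

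**Key words.** Filter methods, efficiency condition, accumulation points, lower bounds

**AMS subject classifications.** 65K05, 90C30, 90C60

## 1. Introduction

We are concerned with the problem

$$
(P)\qquad \text{minimize } f_0(x)\quad\text{subject to}\quad c(x)=0,\quad f_i(x)\le 0\ \ (i\in I),
$$

where $c:\mathbb R^n\to\mathbb R^m$, $m\ge1$, has Jacobian $A$, and $I$ is finite. Norms are Euclidean, *stationary* means KKT, and $h(x)$ is the norm of the vector formed by $c(x)$ and the numbers $\max\{0,f_i(x)\}$.

Filter methods, due to Fletcher and Leyffer [8], store pairs of values of $(f_0,h)$ and refuse the points dominated by a stored pair. Their convergence theorems usually provide one stationary accumulation point [5, 7, 18]. Wächter and Biegler [18] remark that an unspecified restoration phase obstructs stronger conclusions. For inexact restoration steps, stationarity of all accumulation points was obtained by Gonzaga, Karas and Vanti [9] with a larger filter, and by Karas, Oening and Ribeiro [11] with a slanting one.

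Ribeiro, Karas and Gonzaga [16] separated the filter from the step. Their only demand on an acceptable step is an *efficiency condition*: near a feasible non-stationary point, $f_0$ must decrease by a multiple of the filter height $v_k$. This weakens a condition of [9], stated in terms of the filter slack $H_k\ge v_k$. They prove that a stationary accumulation point exists [16, Theorem 2.5] and that an SQP step decreases $f_0$ by $M\sqrt{H_k}$ [16, Theorem 3.7]. Periçaro, Ribeiro and Karas [14] extended this framework to the slanting filter.

Thus the step delivers much more than the convergence theorem uses. We ask what a stronger efficiency condition would yield, and what it would cost.

For the first question, we replace $v_k$ by $\omega(v_k)$ or $\omega(H_k)$, where $\omega$ tends to zero at zero as slowly as one likes. Assuming that the feasible set has empty interior, we determine exactly which compact sets without local maximizers are accumulation sets of the general algorithm. The answer does not depend on $\omega$, and it identifies the one property lost in passing from $H_k$ to $v_k$. Visits to the vicinity of the stationary set can be arbitrarily rare. If the guaranteed decrease is independent of the filter, they occur with bounded gaps.

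For the second question, we consider all deterministic steps that start from the current point and the filter and evaluate $c$ at $q$ further points, with Jacobians at prescribed evaluations. For $C^2$ problems with the Mangasarian–Fromovitz constraint qualification (MFCQ) and a known bound on second derivatives, we obtain upper and lower bounds on the decrease that match up to factors independent of $q$. With one equality constraint and no further Jacobians, the optimal exponents are $1/2,\,1/3,\,1/5,\,1/8,\dots$. Inequality constraints do not affect the exponent.

Our step is assembled from classical parts: the direction of Topkis and Veinott [17], second-order corrections [6], and Wolfe's secant method [19]. The order of the secant method for points in good position is well known [13], and ways of securing such a position appear in [1, 3, 10]. Cycling through coordinate directions goes back at least to Polak [15]. Our lower bounds use the idea, which we take from Brent, Winograd and Wolfe [2], of perturbing a function without changing the values already observed. Other bounds on the order of root-finding methods are given in [4, 12, 20]. Those works concern an isolated root, whereas a filter step may aim at any part of the feasible set and choose its own length.

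Section 2 treats accumulation points. Section 3 constructs the step, and Section 4 proves that it is optimal.

## 2. The algorithm and its accumulation points

A pair $(\tilde f,\tilde h)$ *forbids* $x$ if $f_0(x)\ge\tilde f$ and $h(x)\ge\tilde h$. We recall the method of [16].

**Algorithm 2.1.** *General filter algorithm*

Given $x^0$, $\alpha\in(0,1)$ and $F_0=\emptyset$, repeat for $k=0,1,\dots$

1. Stop if $x^k$ is stationary.
2. Set $\bar F_k=F_k\cup\{(f_0(x^k)-\alpha h(x^k),\,(1-\alpha)h(x^k))\}$.
3. Choose $x^{k+1}$ forbidden by no pair of $\bar F_k$.
4. Set $F_{k+1}=F_k$ if $f_0(x^{k+1})<f_0(x^k)$, and $F_{k+1}=\bar F_k$ otherwise.

Let $\mathcal K_a$ be the set of iterations that do not decrease $f_0$. The height and the slack are

$$
v_k=\min\big(\{1\}\cup\{\tilde h:(\tilde f,\tilde h)\in F_k\}\big),\qquad
H_k=\min\big(\{1\}\cup\{\tilde h:(\tilde f,\tilde h)\in F_k,\ \tilde f\le f_0(x^k)\}\big).
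$$

Step 3 implies that

$$
f_0(x^{k+1})<f_0(x^k)-\alpha h(x^k)\quad\text{or}\quad h(x^{k+1})<(1-\alpha)h(x^k). \tag{2.1}
$$

Hence $h(x^k)>0$ for $k\in\mathcal K_a$. Since $F_k$ does not forbid $x^k$, we have

$$
0<v_k\le H_k\qquad\text{and}\qquad \min\{1,h(x^k)\}\le H_k. \tag{2.2}
$$

Fix a nondecreasing function $\omega:(0,1]\to(0,\infty)$. We use the following hypotheses.

**H1.** The functions in $(P)$ are twice continuously differentiable.

**H2.** The sequence $(x^k)$ is infinite and bounded.

**H3$_v$.** Each feasible non-stationary point has a neighborhood $V$ and a constant $M>0$ such that $f_0(x^k)-f_0(x^{k+1})\ge M\omega(v_k)$ whenever $x^k\in V$.

**H3$_H$.** The same holds with $\omega(H_k)$ in place of $\omega(v_k)$.

By (2.2), H3$_H$ implies H3$_v$. The hypothesis of [16] is H3$_v$ with $\omega(s)=s$, and the SQP step of that paper satisfies H3$_H$ with $\omega(s)=\sqrt s$. We shall use [16, Lemma 2.3]: under H1 and H2, if $\mathcal K_a$ is infinite, then $h(x^k)\to0$ along $\mathcal K_a$.

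For a nonempty compact set $\Omega$, let $W$ be its infeasible part and $f_*=\min_\Omega f_0$. Consider three properties.

* **(A)** Some stationary point $x^*\in\Omega$ has $f_0(x^*)=f_*$.
* **(B)** $f_0=f_*$ on $W$.
* **(C)** Every feasible point in the closure of $W$ is stationary.

**Lemma 2.2.** *Under H1, H2 and H3$_v$, all accumulation points of $(x^k)_{k\in\mathcal K_a}$ are stationary, and the accumulation set $\Omega$ of $(x^k)$ satisfies (A) and (B). Under H3$_H$ it also satisfies (C).*

*Proof.* An accumulation point along $\mathcal K_a$ is feasible by the quoted lemma. It is stationary, since otherwise H3$_v$ would force a decrease of $f_0$ near it. Note also that $f_*=\liminf f_0(x^k)$.

Suppose that $\mathcal K_a$ is finite. Then $f_0(x^k)$ converges, so $f_0$ is constant on $\Omega$ and (B) holds. If $\liminf h(x^k)>0$, the second inequality in (2.1) would hold for all large $k$, which is absurd. So $\Omega$ contains a feasible point. It is stationary, because $v_k$ is eventually constant while the decreases tend to zero. This gives (A).

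Suppose that $\mathcal K_a$ is infinite. If $k'$ is the first index of $\mathcal K_a$ with $k'\ge k$, then $f_0(x^{k'})\le f_0(x^k)$. Hence the lower limit of $f_0(x^k)$ along $\mathcal K_a$ is $f_*$, which gives (A). If $w\in W$ had $f_0(w)>f_*$, some $j\in\mathcal K_a$ would satisfy $f_0(x^j)<f_0(w)$ and $h(x^j)<h(w)$. Its pair would forbid a neighborhood of $w$ forever. This proves (B).

Finally, assume H3$_H$ and suppose that (C) fails at $\bar x$. Take the corresponding $M$ and open $V$, and a point $w\in W\cap V$. Along a subsequence converging to $w$, (2.2) shows that the decreases are eventually at least $M\omega(\min\{1,h(w)/2\})$. As $f_0(w)=f_*$, this contradicts $f_*=\liminf f_0(x^k)$. ∎

We now prove the converse. Local maximizers are understood in the non-strict sense.

**Theorem 2.3.** *Assume H1, that the feasible set has empty interior, and that $\omega(s)\to0$ as $s\to0$. Let $\Omega$ be a nonempty compact set containing no local maximizer of $f_0$, either on $\mathbb R^n$ or on the feasible set.*

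*(i) $\Omega$ is the accumulation set of a run satisfying H2 and H3$_v$ if and only if (A) and (B) hold.*

*(ii) $\Omega$ is the accumulation set of a run satisfying H2 and H3$_H$ if and only if (A), (B) and (C) hold.*

*In both cases, given a feasible $u\in\Omega$ and a function $g(N)\to\infty$, the run can be chosen to converge to $u$ outside a set of indices having at most $g(N)$ elements in $[0,N]$ for all large $N$.*

*Proof.* Necessity is Lemma 2.2. Assume (A) and (B). Choose sequences $(u_j)$ in $\Omega\setminus W$ and $(w_j)$ in $W$, all of whose tails are dense in these sets, with $u_j=u$ for odd $j$. If $W=\emptyset$, put $w_j=x^*$. Let $N_j=1$ for even $j$. For odd $j$, choose $N_j\ge1$ such that $g(N)\ge3(j+2)$ for all $N\ge N_j$.

The run consists of rounds $j=1,2,\dots$, and round $j$ visits

$$
a_j,\ b_{j,1},\dots,b_{j,N_j},\ z_j
$$

in this order. We first choose feasible points $b_{j,l}$ within $1/j$ of $u_j$, a feasible $a_j$ within $1/j$ of $x^*$, and an infeasible $z_j$ within $1/j$ of $w_j$, so that

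$$
f_0(b_{j,1})>\dots>f_0(b_{j,N_j})>f_0(a_j)>f_0(z_j)>f_0(a_{j+1})>f_*. \tag{2.3}
$$

These choices can be made successively. Indeed, $u_j$ and $x^*$ are limits of feasible points with larger objective value. Since infeasible points are dense, $w_j$ is a limit of infeasible points with larger objective value. Moreover $f_0(x^*)=f_0(w_j)=f_*$.

Let $3\gamma_j$ be the smallest gap in (2.3), and put $\gamma_0=1$. Going through the sequence in order, replace each feasible point of round $j$ by an infeasible point at distance less than $1/j$, keeping its name. Take it so close that $f_0$ changes by less than $\min\{\gamma_{j-1},\gamma_j\}$ and its infeasibility $h$ satisfies

$$
h<\min\{1,\gamma_j\},\qquad \omega(h)\le\gamma_j,\qquad h<(1-\alpha)h(x')\ \text{ for every earlier point }x'.
$$

All gaps in (2.3) remain larger than $\gamma_j$. In particular, the permanent pairs are exactly those of the points $a_j$.

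The replaced points are not forbidden, by the last requirement. Neither is $z_j$, because

$$
f_0(z_j)<f_0(b_{j,N_j})-\gamma_j\qquad\text{and}\qquad f_0(z_j)\le f_0(z_i)<f_0(a_i)-\gamma_i\quad(i\le j).
$$

No iterate is feasible, so we have an infinite bounded run. Its accumulation set is $\Omega$.

At $b_{j,l}$ and at $z_j$, the decrease exceeds $\gamma_j\ge\omega(h(a_j))$. We have $H_k\le h(a_j)$ at $b_{j,l}$, and $v_k\le h(a_j)$ at $z_j$. The points $a_j$ are infeasible and tend to $x^*$, so every feasible non-stationary point has a neighborhood containing none of them. This proves H3$_v$. Under (C), the neighborhood can also be chosen to contain no $z_j$, which proves H3$_H$.

The points $b_{j,l}$ with $j$ odd converge to $u$. If the index $N$ lies in round $j\ge2$, at most $3j$ other points have been visited. Also $N\ge N_i$ for some odd $i\ge j-2$, so $3j\le g(N)$. ∎

For example, let $f_0=x_1x_2$ and $c=x_3$. The set $\{0\}\cup\{(1,0,s):0\le s\le1\}$ is an accumulation set under H3$_v$, but not under H3$_H$. We stress that Theorem 2.3 describes the general algorithm. Its runs are not claimed to come from a particular SQP step.

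The situation changes when the guaranteed decrease does not vanish with the slack.

**Theorem 2.4.** *Assume H1, H2 and H3$_v$ with $\omega\equiv1$. For each $\varepsilon>0$ there is $N$ such that any $N$ consecutive iterates include one within distance $\varepsilon$ of a stationary point.*

*Proof.* Otherwise there are blocks $x^{k_j},\dots,x^{k_j+j}$, with $k_j\to\infty$, at distance at least $\varepsilon$ from the stationary set. Passing to a diagonal subsequence, we may assume that $x^{k_j+i}\to z^i$ for each $i$. By Lemma 2.2, $k_j+i\notin\mathcal K_a$ for large $j$. Thus $f_0(z^i)$ is nonincreasing, and $(z^i)$ satisfies (2.1) with weak inequalities.

As in the proof of Lemma 2.2, $f_0(z^i)-f_0(z^{i+1})\to0$ and $(z^i)$ has a feasible accumulation point. This point is not stationary, so H3$_v$ gives $f_0(z^i)-f_0(z^{i+1})\ge M$ infinitely often, a contradiction. ∎

## 3. A more efficient step

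We now turn to the cost of efficiency.

**Step rules.** A *schedule* consists of an integer $q\ge0$ and a set $J\subset\{1,\dots,q\}$. A *step rule* with this schedule is a deterministic procedure of the following form.

* It receives $x^k$, the filter, $c(x^k)$ and $A(x^k)$. It may know $f_0$ and the inequality constraints completely, as well as bounds on derivatives. It does not receive earlier iterates.
* It chooses $x_1,\dots,x_q\in\mathbb R^n$ adaptively. After choosing $x_j$ it learns $c(x_j)$, and also $A(x_j)$ if $j\in J$.
* It returns a point $x^+$.

For $0\le j\le q$ define

$$
\pi(j)=\max\big(\{0,\,j-m\}\cup\{i\in J:i\le j\}\big),\qquad p_{-1}=1,\qquad p_j=p_{j-1}+p_{\pi(j)-1}. \tag{3.1}
$$

Some values are shown below.

| Schedule | $p_0$ | $p_1$ | $p_2$ | $p_3$ | $p_4$ | $p_5$ |
|---|---|---|---|---|---|---|
| $J=\emptyset$, $m=1$ | 2 | 3 | 5 | 8 | 13 | 21 |
| $J=\emptyset$, $m=2$ | 2 | 3 | 4 | 6 | 9 | 13 |
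| $J=\emptyset$, $m\ge5$ | 2 | 3 | 4 | 5 | 6 | 7 |
| $J=\{1,\dots,q\}$ | 2 | 4 | 8 | 16 | 32 | 64 |

**The direction.** At a point $x$, let $(\sigma,d)$ maximize $\sigma$ subject to

$$
\|d\|\le1,\quad A(x)d=0,\quad \nabla f_0(x)^Td\le-\sigma,\quad \min\{f_i(x),0\}+\nabla f_i(x)^Td\le-\sigma\ \ (i\in I).
$$

Let $A^+$ be the pseudoinverse of $A(x)$. Given a parameter $L$, put

$$
\Lambda=\max\Big\{1,\ L,\ 1/\sigma,\ \|A^+\|,\ \max_{i\in\{0\}\cup I}\|\nabla f_i(x)\|\Big\},\qquad K=288\,m\Lambda^3 .
$$

We set $\Lambda=\infty$ if $\sigma\le0$ or $A(x)$ has rank less than $m$.

**The corrections.** After moving along $d$, we correct in the range of $A^+$. Let $e_1,e_2,\dots$ run cyclically through the coordinate vectors of $\mathbb R^m$.

**Algorithm 3.1.** *Computation of $x^+$*

Data: $L$, a point $x$ with $\Lambda<\infty$, a slack $H\in(0,1]$ and a schedule.

Set $\rho=H^{1/p_q}/K$, $\ r_j=\rho^{p_j}/K$ and $\Delta=r_{-1}$.

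Define $X(y)=x+\Delta d+A^+y$ and $G(y)=c(X(y))$, and set $\hat y_0=-c(x)$.

For $j=1,\dots,q$:

1. Set $y_j=\hat y_{j-1}+r_{j-1}e_j$. Evaluate $G(y_j)$, and also $G'(y_j)$ if $j\in J$.
2. If $\pi(j)=0$, set $B_j=\mathrm{Id}$. If $\pi(j)\in J$, set $B_j=G'(y_{\pi(j)})$. Otherwise define $B_j$ by $B_j(y_i-y_j)=G(y_i)-G(y_j)$ for $j-m\le i<j$.
3. Set $\hat y_j=y_j-B_j^{-1}G(y_j)$.

Return $x^+=X(\hat y_q)$.

**Remarks.** The displacement in Step 1 keeps the points in good position without additional evaluations. Within Algorithm 2.1, we use the data $x^k$, $H_k$ and take $x^{k+1}=x^+$ whenever this point is defined and not forbidden. Otherwise any other procedure may supply $x^{k+1}$. The constants are chosen for a short proof rather than for computation.

**Lemma 3.2.** *Suppose that $A$ and the gradients $\nabla f_i$, $i\in\{0\}\cup I$, are $L$-Lipschitz on the unit ball about $x$. If $\Lambda<\infty$ and $h(x)\le\min\{H,K^{-6}\}$, then Algorithm 3.1 is well defined, $\|x^+-x\|\le1$, and*

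$$
h(x^+)<H,\qquad f_0(x)-f_0(x^+)>K^{-3}H^{1/p_q}\ge h(x).
$$

*Proof.* Put $\theta=1/(6\sqrt m)$, so that $K=8\Lambda^3/\theta^2$ and $\rho\le1/K\le\theta$. By (3.1),

$$
r_j=Kr_{j-1}r_{\pi(j)-1}\le\rho\,r_{j-1}.
$$

In particular $r_0=K\Delta^2\le\Delta/K$. Since $p_q\ge2$, we also have

$$
h(x)\le K^{-3}\sqrt H\le K^{-3}H^{1/p_q}=\Delta/K.
$$

On the ball $\|y\|\le\Delta$ we have $\|X(y)-x\|\le2\Lambda\Delta\le1$. On this ball $G'$ is $\Lambda^3$-Lipschitz and

$$
\|G'(y)-\mathrm{Id}\|\le2\Lambda^3\Delta\le1/2. \tag{3.2}
$$

The point $X(\hat y_0)$ satisfies the linearized equalities, so $\|G(\hat y_0)\|\le2\Lambda^3\Delta^2$. By (3.2), the map $y\mapsto y-G(y)$ is a contraction of the ball with center $\hat y_0$ and radius $4\Lambda^3\Delta^2\le\theta r_0$ into itself. Hence $G$ has a zero $y^*$ in that ball. Every point within $2r_0$ of $y^*$ has norm at most $4\Delta/K$.

We prove by induction that

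$$
\|\hat y_j-y^*\|\le\theta r_j. \tag{3.3}
$$

The case $j=0$ has just been shown. Assume (3.3) for the indices below $j$. Then $\|y_i-y^*\|\le2r_{i-1}$ for $1\le i\le j$. Writing $r=r_{\pi(j)-1}$, we claim that

$$
\|B_j-G'(y^*)\|\le\Lambda^3r/\theta. \tag{3.4}
$$

If $\pi(j)=0$ or $\pi(j)\in J$, the left side is at most $2\Lambda^3r$, by (3.2) or by Lipschitz continuity.

Otherwise $\pi(j)=j-m\ge1$. Let $S$ have the columns $(y_i-y_j)/r_{i-1}$, $j-m\le i<j$. The column with index $i$ differs from $e_i$ by at most $\theta+2\rho\le3\theta$. Thus $S$ is within $3\theta\sqrt m=1/2$ of a permutation matrix. So $B_j$ is well defined, $\|S^{-1}\|\le2$, and the columns of $S$ have norm at most $3/2$. All the points involved lie within $2r$ of $y^*$, so each column of $(B_j-G'(y^*))S$ has norm at most $3\Lambda^3r$. Therefore $\|B_j-G'(y^*)\|\le6\sqrt m\,\Lambda^3r$, which is (3.4).

By (3.2) and (3.4), $\|B_j-\mathrm{Id}\|\le2\Lambda^3\Delta/\theta\le1/2$. Hence $\|B_j^{-1}\|\le2$. Since $r_{j-1}\le r$,

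$$
\|\hat y_j-y^*\|\le2\|B_j(y_j-y^*)-G(y_j)\|
\le4r_{j-1}\Big(\frac{\Lambda^3r}{\theta}+\Lambda^3r_{j-1}\Big)
\le\frac{8\Lambda^3}{\theta}\,r\,r_{j-1}=\theta r_j .
$$

This proves (3.3). In particular $\|c(x^+)\|\le\frac32\theta r_q<H$.

For $i\in\{0\}\cup I$, Taylor's formula gives

$$
f_i(x^+)-f_i(x)-\Delta\nabla f_i(x)^Td\le4\Lambda^2\Delta/K+2\Lambda^3\Delta^2\le5\Lambda^2\Delta/K .
$$

For $i\in I$, since $\Delta\le1$, we have

$$
f_i(x)+\Delta\nabla f_i(x)^Td\le h(x)-\Delta\sigma\le\Delta/K-\Delta/\Lambda.
$$

As $6\Lambda^2/K<1/(2\Lambda)$, all the inequalities hold at $x^+$, and so $h(x^+)<H$. For $i=0$ we obtain $f_0(x)-f_0(x^+)\ge\Delta/(2\Lambda)>\Delta/K$. ∎

**Theorem 3.3.** *Assume H1, and let $\bar x$ be a feasible non-stationary point satisfying MFCQ. Let $L$ be a Lipschitz constant for $A$ and the $\nabla f_i$ on the ball of radius 2 about $\bar x$. There are $M>0$ and a neighborhood $V$ of $\bar x$, independent of the schedule and of the filter, such that for $x^k\in V$ Algorithm 3.1 returns a point not forbidden by $\bar F_k$, with*

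$$
f_0(x^k)-f_0(x^+)\ge M H_k^{1/p_q}.
$$

*Proof.* By Farkas' lemma there is a descent direction at $\bar x$ that satisfies the linearized equalities and active inequalities. Add a small multiple of an MFCQ direction and scale the sum down. The result is feasible, with some $\sigma>0$, for the direction subproblem at $\bar x$. Its projection onto $\ker A(x)$ depends continuously on $x$ near $\bar x$, as does $A^+$. Hence $K\le\bar K$ near $\bar x$, for some constant $\bar K$.

Choose $V$ inside the unit ball about $\bar x$ so that this bound holds and $h\le\bar K^{-6}$ on $V$. By (2.2), Lemma 3.2 applies, and it gives the decrease with $M=\bar K^{-3}$.

The pairs of $F_k$ with $\tilde f\le f_0(x^k)$ do not forbid $x^+$, because $h(x^+)<H_k$. The remaining pairs of $\bar F_k$ do not forbid it, because $f_0(x^+)<f_0(x^k)-h(x^k)$. ∎

## 4. Lower bounds

In this section $x=(t,y)\in\mathbb R\times\mathbb R^m$ and $\varepsilon\in(0,1/2]$ is fixed. We consider the problems

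$$
\text{minimize }\ t^2/2-t\quad\text{subject to}\quad c(t,y)=0. \tag{4.1}
$$

The $C^2$ norm of a map is the supremum of the norms of its values and of its first two derivatives. Let $\mathcal P$ be the class of $C^2$ maps $c$ such that $c(t,y)-y$ vanishes for $t\le0$ and has $C^2$ norm at most $\varepsilon$. For these maps the Jacobian has full rank everywhere, and the origin is feasible and non-stationary.

For $H\in(0,1]$, the *state with slack $H$* is

$$
x^k=0,\qquad F_k=\Big\{\Big(-\frac12-\frac{\alpha H}{1-\alpha},\ H\Big)\Big\}.
$$

For every $c\in\mathcal P$, Algorithm 2.1 can reach this state in one iteration, from a point with $t=1$ and $h=H/(1-\alpha)$. In this state $v_k=H_k=H$, and every point with $h\ge H$ is forbidden. The decrease obtained at $(t,y)$ is at most $\min\{t,1/2\}$.

By Lemma 3.2 with $L=1$, Algorithm 3.1 obtains the decrease $(288m)^{-3}H^{1/p_q}$ throughout $\mathcal P$. To show that no rule does essentially better, we construct a perturbation while the rule is running.

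**Lemma 4.1.** *For each $\eta\in(0,1/2]$ there is $\Gamma=\Gamma(m,\eta)\ge8$ with the following property. Fix a schedule and $\rho\in(0,1/\Gamma]$, and put $\delta=\Gamma\rho$. Given $u_1,\dots,u_{q+1}\in\mathbb R^m$, one can construct $C^\infty$ maps $\psi_j:\mathbb R^m\to\mathbb R^m$, with $\psi_j$ depending only on $u_1,\dots,u_j$, such that $\psi=\psi_{q+1}$ satisfies:*

*(i) $\psi$ vanishes outside the ball $\|u\|\le\delta$, and $\|\psi''\|\le\eta$, $\|\psi'\|\le\eta\delta$, $\|\psi\|\le\eta\delta^2$;*

*(ii) $\psi(u_j)=\psi_j(u_j)$ for all $j$, and $\psi=\psi_j$ near $u_j$ if $j\in J$;*

*(iii) $\|u_j+\psi(u_j)\|\ge\rho^{p_q}$ for all $j$.*

*Proof.* Put $R_j=2^{j+1}\Gamma\rho^{p_j}$ for $-1\le j\le q$. Then $R_{-1}=\delta\le1$ and $R_j\le R_{j-1}/4$. By (3.1),

$$
\sum_{j=0}^q\frac{R_j}{R_{j-1}R_{\pi(j)-1}}=\frac2\Gamma\sum_{j=0}^q2^{-\pi(j)}\le\frac{2(m+2)}\Gamma. \tag{4.2}
$$

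We first choose points $z_j$, which will be the zeros of $u+\psi_j(u)$. Let $z_0=0$, and let $\ell_0$ be the constant function $\delta$. For $j\ge1$, the points $u_i$ with $\max\{0,j-m\}<i\le j$ lie in a hyperplane, since there are at most $m$ of them. Choose an affine function $\ell_j$ with unit gradient $a_j$ that vanishes at these points and satisfies $\ell_j(z_{j-1})\ge0$. Set

$$
z_j=z_{j-1}+R_{j-1}a_j .
$$

Summing a geometric series gives $\|z_l-z_i\|\le R_{i-1}/3$ for $l\ge i\ge0$. Therefore $\|z_l\|\le\delta/3$ and

$$
\|z_l-u_i\|\ge\ell_i(z_l)\ge\tfrac23R_{i-1}\qquad(1\le i\le l). \tag{4.3}
$$

Fix a $C^\infty$ function $\beta$ supported in the ball of radius $1/2$, with $\beta(0)=1$. Put $\psi_0=0$ and, for $0\le j\le q$,

$$
P_j(u)=\frac{\ell_j(u)}{\ell_j(z_{j+1})}\,\beta\Big(\frac{u-z_{j+1}}{R_{\pi(j)-1}}\Big),\qquad
\psi_{j+1}=\psi_j-\big(z_{j+1}+\psi_j(z_{j+1})\big)P_j .
$$

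Since $P_j(z_{j+1})=1$, we have $z_j+\psi_j(z_j)=0$ for all $j$. All the supports lie in the ball of radius $\delta/3+\delta/2$.

By (4.3), $P_j$ vanishes near $u_i$ when $1\le i\le\pi(j)$. This includes all $i\in J$ with $i\le j$. When $\pi(j)<i\le j$, it vanishes at $u_i$ because $\ell_j$ does. This proves (ii).

To prove (i), write $R=R_{\pi(j)-1}\ge R_{j-1}$. The affine factor of $P_j$ has gradient of norm at most $3/(2R_{j-1})$, and its absolute value on the support is at most $2R/R_{j-1}$. Hence

$$
\|P_j''\|\le\frac{C_\beta}{R_{j-1}R},
$$

where $C_\beta$ depends only on $\beta$. Take $\Gamma=\max\{8,\,3C_\beta(m+2)/\eta\}$, and suppose that $\|\psi_i''\|\le\eta$ for all $i\le j$. Integrating from the boundary of the ball gives $\|\psi_i'\|\le\eta\delta\le1/2$, so $\|z_{i+1}+\psi_i(z_{i+1})\|\le\frac32R_i$. By (4.2),

$$
\|\psi_{j+1}''\|\le3C_\beta(m+2)/\Gamma\le\eta .
$$

Induction and two integrations give (i).

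Finally, (4.3) and $\|\psi'\|\le1/2$ yield

$$
\|u_j+\psi(u_j)\|\ge\tfrac12\|u_j-z_{q+1}\|\ge R_q/3\ge\rho^{p_q}.\qquad∎
$$

We can now prove that Theorem 3.3 is optimal. The second part below shows that letting $M$ depend on the problem does not help. As in Theorem 3.3, the constant may not depend on the filter.

**Theorem 4.2.** *There is $C=C(m,\varepsilon)$ such that the following statements hold for every schedule and every step rule with that schedule.*

*(i) For each $H\in(0,1]$ there is a $C^\infty$ map $c\in\mathcal P$ for which the point returned in the state with slack $H$ is forbidden or satisfies*

$$
f_0(0)-f_0(x^+)\le C H^{1/p_q}.
$$

*(ii) If $\limsup_{H\to0}\omega(H)/H^{1/p_q}=\infty$, there are a single $c\in\mathcal P$ and slacks $H^{(s)}\to0$ such that the point returned in the state with slack $H^{(s)}$ is forbidden or decreases $f_0$ by at most $\omega(H^{(s)})/s$.*

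*Proof.* Fix a $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Let $\bar c\in\mathcal P$ be of class $C^\infty$, and let $\eta$ and $\Gamma$ be as in Lemma 4.1. Suppose that $\rho=H^{1/p_q}\le1/\Gamma$.

Run the rule in the state with slack $H$. When it asks about $x_j$, put $u_j=\bar c(x_j)$ and answer according to the map $\bar c(x)+\chi(t/\delta)\psi_j(\bar c(x))$. Treat its output as $x_{q+1}$, put $u_{q+1}=\bar c(x_{q+1})$, and define

$$
c(x)=\bar c(x)+\chi(t/\delta)\,\psi(\bar c(x)). \tag{4.4}
$$

By Lemma 4.1(ii), all the answers are correct for $c$. By Lemma 4.1(i) and the chain rule, $c-\bar c$ has $C^2$ norm at most $C_\chi\eta$, where $C_\chi\ge1$ depends only on $\chi$. By Lemma 4.1(iii),

$$
\|c(x_j)\|\ge H\quad\text{whenever } x_j \text{ has first coordinate } t\ge\delta. \tag{4.5}
$$

Thus the output is forbidden or decreases $f_0$ by less than $\delta=\Gamma H^{1/p_q}$.

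For (i), take $\bar c=y$, $\eta=\varepsilon/C_\chi$ and $C=\Gamma$. The remaining case $H^{1/p_q}>1/\Gamma$ is trivial, since no decrease exceeds $1/2$.

For (ii), we repeat the construction in stages, starting from $c^{(0)}=y$ and $Z_0=\emptyset$. Before stage $s$ we have a $C^\infty$ map $c^{(s-1)}\in\mathcal P$ and a finite set $Z_{s-1}\subset\{t>0\}$ on which it does not vanish. Take $\bar c=c^{(s-1)}$ and $\eta=2^{-s-1}\varepsilon/C_\chi$. By the assumption on $\omega$, we can choose $H^{(s)}<1/s$ so that

$$
\delta<1,\qquad\delta<\omega(H^{(s)})/s,\qquad\delta<\|\bar c(z)\|\quad\text{for all }z\in Z_{s-1}.
$$

Then the perturbation in (4.4) vanishes near $Z_{s-1}$.

We make one change, to keep the new points infeasible. Suppose that $x_j$ lies in the strip $0<t<\delta$ and the value assigned to it would be zero. Then $x_j$ is neither in $Z_{s-1}$ nor an earlier point of this stage, because those points of the strip already have nonzero values. Before answering, add a $C^\infty$ bump that is nonzero at $x_j$, has $C^2$ norm at most $2^{-s-1}\varepsilon/(q+1)$, and is supported in the strip away from those points. Later answers include this bump. Earlier answers and (4.5) are unaffected.

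Let $c^{(s)}$ be the resulting map. Form $Z_s$ by adding to $Z_{s-1}$ the points $x_j$ with $t>0$. Then $c^{(s)}$ does not vanish on $Z_s$, and $c^{(s)}-c^{(s-1)}$ has $C^2$ norm at most $2^{-s}\varepsilon$.

The maps $c^{(s)}$ therefore converge to some $c\in\mathcal P$. This limit agrees with $c^{(s)}$ to second order on $Z_s$ and on $\{t\le0\}$. So in the state with slack $H^{(s)}$, the rule applied to $c$ repeats stage $s$, and its output has the same infeasibility. ∎

The same proof applies if the rule also receives second derivatives of $c$ wherever it receives a Jacobian.

We can now price the filter-independent decrease used in Theorem 2.4. Let $\tau>1$ solve $\tau^{m+1}=\tau^m+1$; this is the classical order of the secant method. Put

$$
q(H)=\frac{\log\log(e/H)}{\log\tau}.
$$

**Corollary 4.3.** *Let $J=\emptyset$. In the setting of Theorem 3.3, $\lceil q(H_k)\rceil$ evaluations give a decrease of at least $M/e$. Conversely, suppose that in the state with slack $H$ a rule returns, for every $c\in\mathcal P$, a point that is not forbidden and decreases $f_0$ by at least $M'>0$. Then it uses $q\ge q(H)-C'$ evaluations, where $C'$ depends only on $m$, $\varepsilon$ and $M'$.*

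*Proof.* With $p_j=1$ for $j<0$, (3.1) reads $p_j=p_{j-1}+p_{j-m-1}$. By induction, $\tau^{j+1}\le p_j\le\tau^{j+m+1}$ for $j\ge-m-1$.

If $q\ge q(H)$, then $p_q\ge\log(e/H)$, so $H^{1/p_q}\ge1/e$. Conversely, Theorem 4.2(i) gives $M'\le CH^{1/p_q}$. Hence $\log(e/H)\le p_q\,(1+\log(C/M'))$, and we take logarithms. ∎

The higher derivatives of the maps in Theorem 4.2(i) are not bounded uniformly in $H$. Our last result uses polynomials instead. Let $J=\emptyset$ and define

$$
s_j=p_j\quad(0\le j\le2m),\qquad s_j=s_{j-1}+s_{j-m}\quad(j>2m).
$$

**Theorem 4.4.** *There are $D$ and $C$, depending only on $m$, $q$ and $\varepsilon$, with the following property. For every step rule with schedule $(q,\emptyset)$ and every $H\in(0,1]$, there is a polynomial map $c$ of degree at most $D$ such that:*

*(i) $c(t,y)-y$ vanishes at the origin together with its Jacobian, and has $C^2$ norm at most $\varepsilon$ on the unit ball;*

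*(ii) if the point returned for (4.1) in the state with slack $H$ is not forbidden and $\|x^+\|\le1$, then $f_0(0)-f_0(x^+)\le CH^{1/s_q}$.*

*In particular, for $q\le2m$ the exponent in Lemma 3.2 is optimal for polynomial constraints, among steps of length at most one.*

*Proof.* Start with $c_0=y$ and $Q_0=t^2$. When the rule asks about $x_j$, choose a unit vector $(a_j,b_j)\in\mathbb R^m\times\mathbb R$ with $b_j\ge0$ such that

$$
\ell_j(x)=a_j^Tc_{j-1}(x)+b_jt^{s_{j-1}}
$$

vanishes at $x_i$ for $\max\{0,j-m\}<i\le j$. This is possible because there are at most $m$ homogeneous linear conditions. Put

$$
c_j=c_{j-1}-\varepsilon_jQ_{j-1}a_j,\qquad
Q_j=\begin{cases}t\,\ell_j,&j\le m,\\ \ell_j\,\ell_{j-m},&m<j\le2m,\\ \ell_j\,Q_{j-m},&j>2m,\end{cases}
$$

and answer $c_j(x_j)$. The constants $\varepsilon_j\in(0,1]$ are specified below.

Each $Q_j$ vanishes at $x_1,\dots,x_j$ and is a product of at least two polynomials vanishing at the origin. Hence both maps

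$$
c^\pm=c_q\pm\varepsilon_{q+1}Q_q\,e_1
$$

agree with all the answers. All degrees and coefficients are bounded independently of the rule and of $H$. So (i) holds for both maps if the $\varepsilon_j$ are small enough.

We work on the half ball $\|x\|\le1$, $t\ge0$. Say that a function $g$ has *order $s$ relative to $c_j$* if $g=g_1+g_2$ on this set, with

$$
\lambda t^s\le g_1\le\kappa t^s,\qquad|g_2|\le\kappa\|c_j\|,
$$

where $\lambda,\kappa>0$ depend only on $m$, $q$ and $\varepsilon$. Since $t$ and $c_j$ are uniformly bounded there, orders add under multiplication.

We claim that, for suitable $\varepsilon_j$, each $\ell_i$ with $1\le i\le j$ has order $s_{i-1}$ relative to $c_j$. By the definitions of $Q_j$ and $s_j$, it then follows that $Q_j$ has order $s_j$ relative to $c_j$.

Both assertions are clear for $j=0$. Assume them for $j-1$. Then $|Q_{j-1}|\le\kappa(t^{s_{j-1}}+\|c_{j-1}\|)$. If $\varepsilon_j\kappa\le1/2$, the definition of $c_j$ gives

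$$
\|c_{j-1}\|\le2\|c_j\|+2\kappa\varepsilon_jt^{s_{j-1}} .
$$

Consider a function of order $s\le s_{j-1}$ relative to $c_{j-1}$. Its term $g_2$ splits into a part bounded by $2\kappa\|c_j\|$ and a part bounded by $2\kappa^2\varepsilon_jt^s$. If $2\kappa^2\varepsilon_j\le\lambda/2$, the latter part can be absorbed into $g_1$. Thus, for small $\varepsilon_j$, the functions $\ell_1,\dots,\ell_{j-1}$ and $Q_{j-1}$ keep their orders relative to $c_j$. Moreover,

$$
\ell_j=a_j^Tc_j+\varepsilon_j\|a_j\|^2Q_{j-1}+b_jt^{s_{j-1}}
$$

has order $s_{j-1}$ relative to $c_j$, because $b_j\ge0$ and $\|a_j\|^2+b_j\ge1$. This proves the claim.

Let $x^+=(t,y)$ be the output. If $t<0$ or $\|x^+\|>1$, there is nothing to prove. Otherwise choose $c\in\{c^+,c^-\}$ so that

$$
h(x^+)\ge\max\{\|c_q(x^+)\|,\ \varepsilon_{q+1}|Q_q(x^+)|\}.
$$

Then

$$
\lambda t^{s_q}\le|Q_q(x^+)|+\kappa\|c_q(x^+)\|\le(\varepsilon_{q+1}^{-1}+\kappa)\,h(x^+).
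$$

If $x^+$ is not forbidden, then $h(x^+)<H$. Since the decrease is at most $t$, (ii) follows. ∎

## 5. Conclusions

We have examined the two main theorems of [16]. The convergence theorem can be strengthened to properties (A) and (B), and also to (C) when efficiency is measured by the slack. If the feasible set has empty interior and the rate vanishes with the slack, these are the only restrictions on accumulation sets without local maximizers.

The exponent $1/2$ of the step estimate is optimal when no further constraint values are used. With $q$ of them, the optimal exponent for deterministic step rules on $C^2$ problems is $1/p_q$. A decrease independent of the slack, which guarantees bounded gaps between nearly stationary iterates, costs $\log\log(e/H)/\log\tau+O(1)$ constraint values per step.

We have not treated randomized rules or rules that reuse earlier iterates. For polynomial constraints and $q>2m$, our bounds leave the optimal exponent between $1/s_q$ and $1/p_q$.
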